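# The $\mathbf f$-Scaled Graph Laplacian under Strong Amplification: a Cluster Tree Estimator with a Sharp Noise Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biasing a random walk towards vertices of high degree is a known heuristic for sharpening clusters. We analyze it for unweighted $\varepsilon$-graphs on $n$ random points of the flat torus of dimension $d\ge2$. The density is positive and continuous, with finitely many modes of distinct heights. The degree scale $k$ and the bias $\beta$ tend to infinity. The rescaled logarithms of the small eigenvalues converge to the persistences of the modes if and only if $k\gg\min\{\beta,\log n\}$. In that case the eigenvectors and degrees recover the merge heights of the cluster tree for almost all pairs of vertices. If instead $\beta/k\to t\in(0,\infty)$ and $k$ is at most a suitable multiple of $\log n$, volumes and cuts follow two different densities, and an explicit inequality decides which clusters survive. For the exponential bias and $k=o(\log n)$, a cluster with peak $p_j$ and saddle $s_j$ leaves the leading eigenspace when $(e^t-1)/t$ passes $(p_{\max}-s_j)/(p_{\max}-p_j)$.

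There are three sections. Section A explains the application and states the results. Section B (Algebraic Interpretation) derives the main theorem from four estimates on volumes and cuts. Section C (Geometric Interpretation) proves these estimates and the converse.

## A. Application to Biased Random Walks

We first describe the question and what is known about it. Then we fix the model and give the answer.

### A.1. How much amplification is too much?

Zlatić et al. (2010) observe that an exponential degree bias can improve spectral clustering. Kurras et al. (2014, Supplement A.1) identify this walk with an $\mathbf f$-scaled graph, and interpret it as a walk on an amplified density. They also predict that too much amplification suppresses a cluster that lies on a lower plateau than another one. Their convergence results concern a fixed amplification and hyperplane cuts, so they cannot decide whether or when this happens.

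Other continuum limits also keep the amplification fixed or absent, for example Maier et al. (2009), García Trillos & Slepčev (2018) and García Trillos et al. (2025). For a given potential at low temperature, it is classical that small eigenvalues measure the depths of wells (Holley et al., 1989; Bovier et al., 2005). Nadler et al. (2006) use this picture to explain spectral clustering. Direct estimators of the cluster tree are well understood (Chaudhuri & Dasgupta, 2010; Eldridge et al., 2015), and Hashemian (2026) also compares spectral and density hierarchies.

Our potential is the degree sequence of the graph itself, so its noise is amplified along with the density. We show that the amplified density alone never suppresses a cluster. The noise does, at a threshold that can be computed. To our knowledge this transition has not been identified before.

### A.2. Setting

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$ with $d\ge2$. Let $p$ be a positive continuous density with finitely many local maxima $\xi_1,\dots,\xi_K$, of heights $p_1>\dots>p_K$. The **merge height** $m(x,x')$ is the supremum, over all paths from $x$ to $x'$, of the minimum of $p$ along the path. It encodes the cluster tree. For $j\ge2$ put $s_j:=\max_{a<j}m(\xi_j,\xi_a)<p_j$. The **cluster** $B_j$ is the component of $\{p>s_j\}$ that contains $\xi_j$. Its highest point is $\xi_j$.

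Draw $x_1,\dots,x_n$ independently from $p$, and join distinct points at distance at most $\varepsilon$. Let $W$ be the adjacency matrix, $d_i$ the degrees, and $k$ equal to $n$ times the volume of an $\varepsilon$-ball. We restrict the graph to its largest component $V$. Fix $\varphi\in C^1([0,\infty))$ with positive bounded derivative. Scaling with $f_i=d_i\,e^{\beta\varphi(d_i/k)}$ gives the weights

$$\tilde w_{ij}=w_{ij}\sqrt{\frac{f_if_j}{d_id_j}}=w_{ij}\exp\Big(\beta\,\frac{\varphi(d_i/k)+\varphi(d_j/k)}2\Big).$$

For $\varphi(z)=z$ this is the family of Zlatić et al., up to reparametrization. **Throughout, $n\to\infty$, $\varepsilon\to0$, $k\to\infty$ and $\beta\to\infty$.** Limits of random quantities are in probability.

Let $0=\lambda_1<\lambda_2\le\dots$ be the eigenvalues of the normalized Laplacian $\mathcal L(\tilde W)$. For $q\in\{1,2\}$ put

$$\pi_i:=\frac1{nk}\sum_j\tilde w_{ij},\qquad \|u\|_q^q:=\sum_i\pi_i|u_i|^q,\qquad E_q(u):=\frac1{nk\varepsilon^q}\sum_{i<j}\tilde w_{ij}|u_i-u_j|^q.$$

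Thus $\pi(S)$ is the rescaled volume of $S$, and $E_1(\mathbf 1_S)$ is its rescaled cut weight. Subsets of $\mathbb T$ also stand for the vertices of $V$ that they contain. Let $u_1,u_2,\dots$ be corresponding $\pi$-orthogonal eigenvectors of the random walk, so that $\lambda_l=\varepsilon^2E_2(u_l)/\|u_l\|_2^2$. Let $\Pi_J$ project onto the first $J$ of them. A truncated commute distance gives an estimator of $\varphi\circ m$:

$$R_J(i,i'):=\sum_{l=2}^J\frac{(u_l(i)-u_l(i'))^2}{E_2(u_l)},\qquad \hat m_J(i,i'):=\min\Big\{\varphi\Big(\frac{d_i}k\Big),\ \varphi\Big(\frac{d_{i'}}k\Big),\ -\frac{\log R_J(i,i')}\beta\Big\}.$$

### A.3. Results

Let $I_y(z):=z\log(z/y)-z+y$. We consider two regimes, each with its own function $\psi$.

- **Quiet regime:** $k/\min\{\beta,\log n\}\to\infty$. Here $\psi:=\varphi$.
- **Critical regime:** $\beta/k\to t\in(0,\infty)$ and $k\le\kappa_t\log n$. Here $\psi(y):=\max_{z\ge0}\{\varphi(z)-I_y(z)/t\}$.

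The constant $\kappa_t>0$ is chosen in Section C.2. It depends only on $t$, $d$, $\varphi$ and bounds on $p$, and it tends to infinity as $t\to0$. In both regimes $\psi\ge\varphi$ is continuous and strictly increasing. Define the **depth** of $B_j$ and the **noise floor** by

$$\gamma_j:=\psi(p_j)-\varphi(s_j),\qquad \nu:=\max_{x\in\mathbb T}\big\{\psi(p(x))-\varphi(p(x))\big\}.$$

Let $\Gamma_2\ge\dots\ge\Gamma_K$ be the numbers $\max\{\gamma_j,\nu\}$ in decreasing order, and let $\Gamma_j:=\nu$ for $j>K$.

**Theorem A.1 (Spectrum and Clusters).** *In both regimes the following holds for every fixed $J\ge K$.*

*(i) $\beta^{-1}\log(\varepsilon^2/\lambda_j)\to\Gamma_j$ for every fixed $j\ge2$.*

*(ii) The overlap $\|\Pi_J\mathbf 1_{B_j}\|_2^2/\|\mathbf 1_{B_j}\|_2^2$ tends to $1$ if $\gamma_j>\nu$, and to $0$ if $\gamma_j<\nu$.*

*(iii) Suppose that $\gamma_j>\nu$ for all $j$. Then, for every $\tau>0$, the fraction of pairs in $V$ with $|\hat m_J(i,i')-\varphi(m(x_i,x_{i'}))|>\tau$ tends to $0$.*

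*(iv) Let $S$ be the side of smaller volume of a minimum normalized cut. If $\gamma_j$ exceeds $\nu$ and all other depths, then $\pi(S\triangle B_j)/\pi(B_j)\to0$. If $\gamma_j<\nu$, then $\pi(S\cap B_j)/\pi(S)\to0$.*

In the quiet regime $\nu=0$, and the depths are the **persistences** $\varphi(p_j)-\varphi(s_j)$. In particular, for $k\gg\log n$ no amount of amplification suppresses a cluster. This regime cannot be enlarged.

**Theorem A.2 (Complete Characterization of the Quiet Regime).** *Let $h_2\ge\dots\ge h_K$ be the persistences, and let $h_j:=0$ for $j>K$. Then $\beta^{-1}\log(\varepsilon^2/\lambda_j)\to h_j$ holds for all fixed $j\ge2$ if and only if $k/\min\{\beta,\log n\}\to\infty$.*

**Corollary A.3 (Exponential Bias).** *Let $K\ge2$, $\varphi(z)=z$, $k=o(\log n)$ and $\beta/k\to t\in(0,\infty)$. Define $t_j>0$ by*

$$\frac{e^{t_j}-1}{t_j}=\frac{p_1-s_j}{p_1-p_j}.$$

*(i) For fixed $J\ge K$, the overlap of $B_j$ tends to $1$ if $t<t_j$, and to $0$ if $t>t_j$.*

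*(ii) If $t>\max_jt_j$, then a minimum normalized cut splits the highest peak: each side has all but a vanishing fraction of its volume in any fixed neighborhood of $\xi_1$.*

*(iii) If $K=2$, then $k^{-1}\log(\lambda_3/\lambda_2)\to\big[t(p_1-s_2)-(e^t-1)(p_1-p_2)\big]_+$. This limit is largest at $t=\log\frac{p_1-s_2}{p_1-p_2}$.*

**Remark 1.** The intuition is as follows. In the critical regime, rare vertices of unusually high degree carry almost all volume, which therefore has density about $e^{\beta\psi(p)}$. These hubs do not percolate, so a good cut goes around them and pays only $e^{\beta\varphi(p)}$. A fixed hyperplane cannot go around them. The idea that percolation rather than averaging determines a conductance goes back to Ambegaokar et al. (1971).

**Remark 2.** Since $k$ may grow arbitrarily slowly, the critical regime also describes large constant degrees, up to an error that vanishes with $k$. Since $\kappa_t\to\infty$ as $t\to0$, it includes connected graphs when $t$ is small. We give no formula for the eigenvalues outside the two regimes, and we do not decide the overlap when $\gamma_j=\nu$.

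## B. Algebraic Interpretation

This section isolates four estimates and derives Theorem A.1 from them. The argument adapts the path and test function method of Holley et al. (1989) to two different potentials.

### B.1. Notation

Put $\Phi:=\varphi\circ p$ and $\Psi:=\psi\circ p$. Fix a small $\eta>0$. We write $X\lesssim Y$ if $X\le e^{O(\eta)\beta}Y$ for large $n$, with an implied constant independent of $\eta$. Since $\beta\to\infty$, this absorbs constant factors, even those that depend on $\eta$. We write $X\approx Y$ if $X\lesssim Y\lesssim X$.

Tile $\mathbb T$ by **cubes** of a fixed side $\ell$, and let $Q_x$ be the cube containing $x$. We choose $\ell$ after $\eta$ and after the finitely many test functions below, as small as needed.

**Proposition B.1 (Four Estimates).** *In both regimes, for $\ell$ small enough, the following holds with probability tending to one. There are linear averages $\bar u(x)$, each a convex combination of the values of $u$ on $Q_x$, such that for all $u\in\mathbb R^V$, $x,x'\in\mathbb T$ and $q\in\{1,2\}$:*

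**(V)** $\pi(Q_x)\approx e^{\beta\Psi(x)}$.

**(P)** $\sum_{i\in Q_x}\big(e^{-\beta\Psi(x)}\pi_i+n^{-1}\big)\,|u_i-\bar u(x)|^q\lesssim e^{-\beta\Phi(x)}E_q(u)$.

**(M)** $|\bar u(x)-\bar u(x')|^q\lesssim e^{-\beta\varphi(m(x,x'))}E_q(u)$.

**(C)** *There are points $x_i^*$ with $\max_i|x_i^*-x_i|\to0$ such that every fixed Lipschitz function $\chi$ satisfies $E_q\big((\chi(x_i^*))_i\big)\lesssim e^{\beta\alpha}$. Here $\alpha$ is the maximum of $\Phi$ over the set where $\chi$ is not locally constant.*

*Moreover, $|V|/n\to1$.*

The proof is in Section C. For the rest of this section we assume these estimates. Since $m(x,x')\le p(x)$, they imply

$$\sum_{i\in Q_x}\pi_i|u_i-\bar u(x')|^q\lesssim e^{\beta[\Psi(x)-\varphi(m(x,x'))]}E_q(u),\tag{1}$$

$$e^{\beta\Psi(x)}|\bar u(x)|^q\lesssim\|u\|_q^q+e^{\beta\nu}E_q(u).\tag{2}$$

### B.2. General consequences of the estimates

**Fact B.2.** *Let $1\in A\subseteq\{1,\dots,K\}$, $x\in\mathbb T$ and $\mu:=\max_{a\in A}m(x,\xi_a)$. Then $\mu=p(x)$, or $\Psi(x)-\varphi(\mu)\le\gamma_b$ for some $b\notin A$.*

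*Proof.* If $\mu<p(x)$, let $\xi_b$ be the highest point in the component of $\{p>\mu\}$ that contains $x$. Then $b\notin A$ and $p_b\ge p(x)$. Every path from $\xi_b$ to a higher mode leaves this component, so $s_b\le\mu$. □

**Lemma B.3 (Poincaré Inequality).** *If $1\in A$ and $\bar u(\xi_a)=0$ for all $a\in A$, then*

$$\|u\|_q^q\lesssim\exp\big(\beta\max\{\nu,\max\nolimits_{b\notin A}\gamma_b\}\big)\,E_q(u).$$

*Proof.* In each cube apply (1) with the point $x'=\xi_a$, $a\in A$, that maximizes $m(x,x')$. Use Fact B.2 and sum over the cubes. □

**Lemma B.4 (Test Vectors).** *(i) For $j\ge2$ there is $\chi_j\in[0,1]^V$, supported in $B_j$, with $E_q(\chi_j)\lesssim e^{\beta\varphi(s_j)}$. It equals $1$ on $Q_{\xi_j}$, and on all of $B_j$ except for a volume $o(\pi(B_j))$. It vanishes on $Q_{\xi_a}$ for $a<j$. Further, $\pi(B_j)\approx e^{\beta\psi(p_j)}$.*

*(ii) There is any fixed number of nonzero vectors $\chi\in[0,1]^V$ with disjoint supports and $E_q(\chi)\lesssim e^{-\beta\nu}\|\chi\|_q^q$.*

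*Proof.* (i) Apply (C) to a Lipschitz cutoff that is compactly supported in $B_j$ and equals $1$ near the compact set $\{x\in B_j:\Phi(x)\ge\varphi(s_j)+\eta\}$. The volume statements follow from (V), since $\psi$ is strictly increasing and $\eta$ is small.

(ii) Take a neighborhood of a maximizer of $\Psi-\Phi$ on which both functions vary by at most $\eta$. Apply (C) and (V) to bumps in this neighborhood that have disjoint supports and equal $1$ on a ball each. □

**Lemma B.5 (Suppressed Regions).** *Fix $Y\subseteq\mathbb T$ and $\xi\in\mathbb T$ with*

$$\sup_{x\in Y}\big[\Psi(x)-\varphi(m(x,\xi))\big]<\nu\qquad\text{and}\qquad\sup_Y\Psi<\Psi(\xi).$$

*If $\eta$ is small, then $E_q(u)\lesssim e^{-\beta\nu}\|u\|_q^q$ implies $\|u\mathbf 1_Y\|_q=o(\|u\|_q)$, uniformly in $u$. This applies to $Y=B_j$ whenever $\gamma_j<\nu$.*

*Proof.* By (1) and the first condition, $\|(u-\bar u(\xi))\mathbf 1_Y\|_q=o(\|u\|_q)$. By (2), $|\bar u(\xi)|^q\lesssim e^{-\beta\Psi(\xi)}\|u\|_q^q$. Hence (V) and the second condition give $\pi(Y)|\bar u(\xi)|^q=o(\|u\|_q^q)$.

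For $Y=B_j$ take $\xi=\xi_a$ with $a<j$ and $m(\xi_j,\xi_a)=s_j$. Every $x\in B_j$ satisfies $m(x,\xi)\ge s_j$ and $p(x)\le p_j<p_a$. □

### B.3. From volumes and cuts to eigenvectors

*Proof of Theorem A.1.* (i) Let $A$ consist of $1$ and the indices of the $j-2$ deepest clusters, or of all indices if $j>K$. The constraints in Lemma B.3 have codimension at most $j-1$. By the min-max principle, $\lambda_j\gtrsim\varepsilon^2e^{-\beta\Gamma_j}$.

For the opposite bound we exhibit $j$ almost orthogonal vectors with $E_2(\chi)\lesssim e^{-\beta\Gamma_j}\|\chi\|_2^2$. If $\Gamma_j=\nu$, use Lemma B.4(ii). Otherwise use $\chi_1:=\mathbf 1$, with $B_1:=\mathbb T$, and the vectors $\chi_a$ of the $j-1$ deepest clusters. For $a<b$ their normalized inner product is $O(\sqrt{\pi(B_b)/\pi(B_a)})\to0$. Finally let $\eta\to0$.

(ii) Since $J\ge K$, part (i) gives $\lambda_{J+1}\gtrsim\varepsilon^2e^{-\beta\nu}$. Therefore

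$$\|\chi_j-\Pi_J\chi_j\|_2^2\le\varepsilon^2E_2(\chi_j)/\lambda_{J+1}\lesssim e^{\beta(\nu+\varphi(s_j))}.\tag{3}$$

If $\gamma_j>\nu$, this is $o(\pi(B_j))$, and the overlap tends to $1$. Further, every $u$ in the range of $\Pi_J$ satisfies $E_2(u)\lesssim e^{-\beta\nu}\|u\|_2^2$. If $\gamma_j<\nu$, Lemma B.5 gives $\langle u,\mathbf 1_{B_j}\rangle_\pi=o(\|u\|_2\|\mathbf 1_{B_j}\|_2)$ for all such $u$. So the overlap tends to $0$.

(iii) The $u_l$ are orthogonal for $E_2$. Hence $R_J(i,i')$ is the maximum of $(u_i-u_{i'})^2/E_2(u)$ over nonconstant $u$ in the range of $\Pi_J$. Apply the unweighted part of (P) and Markov's inequality to $u_2,\dots,u_J$, and then apply (M). All but $o(n)$ vertices $i$ satisfy

$$|u_i-\bar u(x')|^2\lesssim e^{-\beta\varphi(m(x_i,x'))}E_2(u)\quad\text{for all }x'\text{ and all }u=\Pi_Ju.\tag{4}$$

Since $k\to\infty$, all but $o(n)$ vertices also satisfy $|\varphi(d_i/k)-\Phi(x_i)|\le\eta$. Discard the others. Also discard those with $0<\varphi(m(x_i,\xi_b))-\varphi(s_a)\le\sqrt\eta$ for some $a,b$. Their limiting fraction tends to $0$ with $\eta$.

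Take two remaining vertices and put $\mu:=m(x_i,x_{i'})$. By (4), $R_J(i,i')\lesssim e^{-\beta\varphi(\mu)}$, so $\hat m_J\ge\varphi(\mu)-O(\eta)$. If $\mu=\min\{p(x_i),p(x_{i'})\}$, the degrees give the matching upper bound.

Otherwise the two points lie in different components of $\{p>\mu\}$. Let their highest points be $\xi_a$ and $\xi_b$, respectively, where we may assume $p_a<p_b$. Then $\mu=s_a$. Put $u:=\Pi_J\chi_a$ and $v:=\chi_a-u$. Both have energy at most $E_2(\chi_a)\lesssim e^{\beta\varphi(\mu)}$. By (2) and (3),

$$|\bar v(\xi_a)|^2+|\bar v(\xi_b)|^2\lesssim e^{\beta(\nu-\gamma_a)}.$$

Thus $\bar u(\xi_a)\to1$ and $\bar u(\xi_b)\to0$. By (4) and the margin $\sqrt\eta$, also $u_i\to1$ and $u_{i'}\to0$. Hence $R_J(i,i')\gtrsim e^{-\beta\varphi(\mu)}$. Let $\eta\to0$.

(iv) Lemma B.4 provides a vector with $E_1(\chi)\lesssim e^{-\beta\Gamma_2}\|\chi\|_1$ whose support has at most half of the volume. One of its superlevel sets satisfies the same inequality. The normalized cut is within a factor $2$ of the cut weight divided by the smaller volume. So $u:=\mathbf 1_S$ satisfies $E_1(u)\lesssim e^{-\beta\Gamma_2}\pi(S)$. As $\Gamma_2\ge\nu$, Lemma B.5 gives the second claim.

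For the first claim, $\gamma_j=\Gamma_2>\Gamma_3$. Fact B.2 with $A=\{1\}$ gives $m(\xi_j,\xi_1)=s_j$. Put $c_0:=\bar u(\xi_1)$, $c_1:=\bar u(\xi_j)$ and $g:=c_0+(c_1-c_0)\chi_j$. By (M), $E_1(g)\lesssim E_1(u)$. Lemma B.3 with $A=\{1,j\}$ gives $\|u-g\|_1=o(\pi(S))$.

Outside $S\cup B_j$ lies a volume of at least $(\frac12-o(1))\pi(V)$, on which $g-u=c_0\ge0$. Hence $c_0\pi(V)=o(\pi(S))$. It follows that $\pi(S\setminus B_j)=o(\pi(S))$ and $\pi(S)=(1+o(1))\,c_1\pi(B_j)$, where $0<c_1\le1$. Finally,

$$c_1\,\pi(\{\chi_j=1\}\setminus S)\le\|u-g\|_1=o(c_1\pi(B_j)).$$

Together these give $\pi(S\triangle B_j)=o(\pi(B_j))$. □

*Proof of Corollary A.3.* Here $\psi(y)=y(e^t-1)/t$ and $\nu=p_1(e^t-1-t)/t$. Thus

$$t(\gamma_j-\nu)=t(p_1-s_j)-(e^t-1)(p_1-p_j),$$

which gives (i) and (iii). For (ii), let $Y$ be the complement of an open neighborhood of $\xi_1$. Both $\Psi$ and $\Psi-\Phi$ attain their maximum only at $\xi_1$. By Fact B.2 with $A=\{1\}$, Lemma B.5 applies to $Y$, $\xi_1$ and $u=\mathbf 1_S$. For the larger side, use $\pi(Y)=o(\pi(V))$. □

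## C. Geometric Interpretation

We now prove Proposition B.1 and Theorem A.2. By passing to subsequences, we may assume that the graph is **dense** ($k/\log n\to\infty$) or **sparse** ($k=O(\log n)$).

We work with a Poisson sample of intensity $np$. All events that we impose fail with probability $O(1/n)$. The sample has exactly $n$ points with probability of order $n^{-1/2}$, so the conclusions carry over to $n$ independent points. Constants $c,C$ may depend on $\eta$ and $\ell$, and $\mathrm{plog}$ denotes a fixed power of $\log n$.

We use the Mecke formula and the Harris inequality for Poisson processes (Last & Penrose, 2017), and two further results. Lattice points are $*$-adjacent if their $\ell^\infty$-distance is $1$.

- **Boundary connectivity** (Kesten, 1986; Timár, 2013). Let $D\subset\mathbb Z^d$ be finite and $*$-connected. Its exterior boundary consists of the points that are $*$-adjacent to $D$ and lie in the infinite nearest-neighbor component of $D^c$. This boundary is connected.
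- **Hoeffding's inequality with dependence** (Janson, 2004). Suppose that $N$ variables with values in $[0,M]$ split into $r$ classes, each consisting of independent variables. Their average deviates from its mean by more than $\tau$ with probability at most $2\exp(-2N\tau^2/(rM^2))$. Below we always have $r\le\mathrm{plog}$.

### C.1. The regular part of the graph

Nothing in this subsection restricts $\beta$. Put $L:=1$ in the dense case and $L:=\lfloor n^{1/(4d^2)}\rfloor$ in the sparse case. Divide each cube into **boxes**, and each box into $L^d$ **sites** of side $h\in[\varepsilon/(4\sqrt d),\varepsilon/(2\sqrt d)]$. Distinct vertices in equal or touching sites are adjacent.

Call a site **regular** if it satisfies two conditions. It contains between half and twice its expected number of points. For every $x$ in it, the $\varepsilon$-ball around $x$ contains between $k(p(x)-\delta)$ and $k(p(x)+\delta)$ points. We choose $\delta$ so small that every edge between regular sites has weight $\tilde w_{ij}\approx e^{\beta\Phi(x_i)}$.

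Call a site **good** if all sites within $\ell^\infty$-distance $\lceil\varepsilon/h\rceil+1$ are regular, and **bad** otherwise. Approximating balls by unions of finitely many subcubes and applying Chernoff's bound shows that a site is bad with probability at most $Ce^{-ck}$. So in the dense case all sites are good. In the sparse case goodness has bounded range of dependence. Hence there is $\rho\to0$ such that any $N$ given sites are all bad with probability at most $\rho^N$.

A **defect** is a $*$-connected component of bad sites. For a site $\sigma$, let $r_\sigma$ be the longest side of the bounding box of its defect, counted in sites. Put $r_\sigma:=0$ if $\sigma$ is good. Counting paths gives $\Pr(r_\sigma\ge N)\le(3^d\rho)^N$. A union bound, and Hoeffding's inequality for the variables truncated at $\log n$, give

$$\max_\sigma r_\sigma\le\log n,\qquad\operatorname{avg}_\sigma r_\sigma^d\to0.\tag{5}$$

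If $k\le\kappa\log n$, Chernoff's bound also shows that all degrees are at most $\Delta:=g(\kappa)\log n$. Here $g$ is finite and nondecreasing, and $g(\kappa)\to0$ as $\kappa\to0$.

**Lemma C.1 (Local Connectivity).** *We have $|V|/n\to1$. In the sparse case, every connected vertex set of diameter above $\varepsilon\log n$ lies in $V$. Further, any two vertices of $V$ in a box $b$ are joined by a path within the tripled box $3b$.*

*Proof.* In the dense case the graph is connected. In the sparse case, fill each defect by adding the sites that it encloses. Filled defects are nested or disjoint. Call a site *free* if it lies in none of them. Free sites are good, and the exterior boundary of a maximal filled defect is free and connected. Any lattice path between free sites can therefore be rerouted through free sites, moving by at most $\log n+1$ sites. So all vertices in free sites lie in one component.

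Suppose that an edge leaves a maximal filled defect. A shortest lattice path between the sites of its endpoints meets the exterior boundary. That boundary site is good, so the edge is joined to it through a bounded number of regular sites. Every other component is thus confined to one filled defect. It has diameter at most $\varepsilon\log n$ and at most $\mathrm{plog}$ vertices. Hence the free sites belong to $V$. Since $L\gg\log n$, the same argument gives the paths within $3b$.

By (5), only a fraction $o(1)$ of the sites is not free. By Hoeffding's inequality, the average squared number of points per site is $O(k^2)$. Cauchy–Schwarz shows that these sites contain $o(n)$ points. □

A **tube** is a row of consecutive boxes in a coordinate direction. The next lemma is the classical argument on disjoint crossings (Kesten, 1982).

**Lemma C.2 (Disjoint Crossings).** *Every tube is crossed lengthwise by at least $L^{d-1}/2$ disjoint nearest-neighbor paths of good sites. Their vertices lie in $V$.*

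*Proof.* The dense case is trivial. Otherwise slice the tube into $L^{d-2}$ planar strips of width $L$. Suppose that a strip has fewer than $L/2$ disjoint good crossings. By Menger's theorem and planar duality, its long sides are joined by a self-avoiding $*$-path with fewer than $L/2$ good sites. This path has some length $N\ge L$, and at least half of its sites are bad. The probability that such a path exists anywhere is at most $Cn\sum_{N\ge L}(16\sqrt\rho)^N=O(1/n)$. The last claim follows from Lemma C.1. □

**Lemma C.3 (Cuts Avoid Hubs).** *Estimate (C) holds for every sequence $\beta\to\infty$.*

*Proof.* Choose one point in each defect, and let $x_i^*$ be that point for all vertices $i$ of the defect. Put $x_i^*:=x_i$ for all other vertices. By (5) the displacements tend to $0$.

If an edge has an endpoint in an irregular site, both endpoints lie in the same defect. Such an edge contributes nothing to the energy. Every contributing edge thus joins regular sites $\sigma,\sigma'$, and lies within $o(1)$ of the set where $\chi$ is not locally constant. Its weight is $\lesssim e^{\beta\alpha}$, and the difference across it is at most $C\varepsilon(1+r_\sigma+r_{\sigma'})$. Each of the $O(n/k)$ sites meets $O(k^2)$ such edges. So the energy is $\lesssim e^{\beta\alpha}\operatorname{avg}_\sigma(1+r_\sigma)^2$, and (5) applies because $d\ge2$. □

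### C.2. Volumes are carried by hubs

We now choose $\kappa_t$. Let $\Lambda:=\sup\varphi'$. A maximizer $z$ in the definition of $\psi(y)$ satisfies $\log(z/y)=t\varphi'(z)$. Hence $y\le z\le ye^{\Lambda t}$ and $I_y(z)\le t\Lambda ye^{\Lambda t}$. For $k\le\kappa\log n$, for $y$ in the range of $p$, and for $n$ large, the quantities

$$\beta\max_{[0,\Delta/k]}|\varphi|,\qquad\beta|\varphi(y)|,\qquad\beta|\psi(y)|,\qquad kI_y(z)\tag{6}$$

are therefore at most a constant times $t\,(g(\kappa)+\kappa e^{\Lambda t})\log n$. The constant does not depend on $\eta$ or $\ell$. Choose $\kappa_t$ so that they are at most $\theta\log n$, where $\theta:=1/(20d)$. This allows $\kappa_t\to\infty$ as $t\to0$.

A sparse graph in the quiet regime has $\beta=o(k)$, so the first three quantities are $o(\log n)$. Thus, for sparse graphs in either regime, all edge weights, as well as $e^{\beta\Phi}$ and $e^{\beta\Psi}$, lie in $[n^{-\theta},n^\theta]$.

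**Lemma C.4 (Hubs).** *Let the graph be sparse and $\beta$ arbitrary. Fix $\eta'>0$ and $Z<\infty$, and let $\ell$ be small enough. For fixed $x$ and $z\in[p(x),Z]$ with $kI_{p(x)}(z)\le\frac14\log n$, we have*

$$\pi(Q_x)\ge\exp\big(\beta\varphi(z)-kI_{p(x)}(z)-\eta'k\big).$$

*Proof.* We may assume that $\eta'k\le\frac1{12}\log n$. For a small constant $\delta'>0$, call a site in $Q_x$ a *hub* if three events occur:

1. At least two points lie within $\delta'\varepsilon$ of its center.
2. At least $kz+1$ points lie within $(1-\delta')\varepsilon$ of its center.
3. A path of nonempty sites leads from it to lattice distance $\log^2n$.

The first event has probability tending to one. So does the third, by the Peierls argument, since sites are independently nonempty with probability tending to one. By Stirling's formula, the second has probability at least $\exp(-kI_{p(x)}(z)-\eta'k/3)$ if $\delta'$ and $\ell$ are small.

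All three events are increasing. By the Harris inequality, a site is a hub with probability at least $H:=\exp(-kI_{p(x)}(z)-\eta'k/2)\ge n^{-1/3}$. By Hoeffding's inequality there are at least $cHn/k$ hubs. Each contains an edge whose endpoints have degree at least $kz$, and which lies in $V$ by Lemma C.1. Hence $\pi(Q_x)\ge ck^{-2}He^{\beta\varphi(z)}$. □

**Lemma C.5 (Volumes).** *In both regimes (V) holds. Further, every box $b\subseteq Q_x$, of Lebesgue measure $|b|$, contains $O(n|b|)$ vertices and satisfies $\pi(b)\lesssim|b|\,e^{\beta\Psi(x)}$.*

*Proof.* In the critical regime, the lower bound in (V) is Lemma C.4, applied at one point per cube with the maximizer $z$. In the quiet regime, the crossings of Lemma C.2 cover at least half of the sites of $Q_x$. Each of these sites contains at least $ck^2$ edges of weight $\approx e^{\beta\Phi(x)}$, which gives the lower bound.

The vertex count follows from Chernoff's bound. In the dense case, regularity gives the bound on $\pi(b)$. In the sparse case we bound the geometric mean in $\tilde w_{ij}$ by the arithmetic mean, and obtain

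$$\pi(b)\le C|b|\operatorname{avg}_{\sigma\subseteq3b}X_\sigma,\qquad X_\sigma:=k^{-2}\sum_{x_i\in\sigma}d_i\,e^{\beta\varphi(d_i/k)}\,\mathbf 1\{d_i\le\Delta\}.$$

By the Mecke formula, $\mathbb EX_\sigma$ is bounded by a constant times an average of terms $\mathbb E[(N/k)e^{\beta\varphi(N/k)}]$. Here $N$ is Poisson with mean $ky$, and $y$ is close to $p(x)$. We claim that each such term is at most $e^{\beta(\psi(y)+o(1))}$.

In the critical regime, sum the bound $\Pr(N=j)\le e^{-kI_y(j/k)}$ over $j$. The range $j>Ck$ is negligible, because $I_y$ is superlinear and $\varphi$ is Lipschitz. The other $O(k)$ summands are each at most $e^{\beta(\psi(y)+o(1))}$. In the quiet regime $\beta=o(k)$. Then $\varphi(z)\le\varphi(y)+\Lambda|z-y|$, Cauchy–Schwarz and the Poisson moment generating function give the bound $Ce^{\beta\varphi(y)+O(\beta^2/k)}$. This proves the claim.

Finally $0\le X_\sigma\le n^\theta\,\mathrm{plog}$, and a box has $L^d\asymp n^{5\theta}$ sites. By Hoeffding's inequality, in every box the average exceeds its mean by at most $n^{-\theta}\le e^{\beta\Psi(x)}$. Summing over the boxes gives the upper bound in (V). □

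### C.3. Cuts are carried by regular vertices

Let $u_b$ be the unweighted mean of $u$ over the vertices of $V$ in the box $b$. Let $\bar u(x)$ be the mean of $u_b$ over the boxes of $Q_x$. We write $E_q(u;T)$ for the part of $E_q(u)$ that comes from edges within $T$.

**Lemma C.6 (Conductance).** *In both regimes (P) and (M) hold.*

*Proof. Within a box.* In the sparse case, let $o_b$ be the oscillation of $u$ on $b$. The paths of Lemma C.1 have at most $L^d\,\mathrm{plog}$ edges, each of weight at least $n^{-\theta}$. Thus $o_b^q\le L^dn^{1+\theta}\varepsilon^q\,\mathrm{plog}\cdot E_q(u;3b)$. Since $|b|\le CL^dk/n$, $L^{2d}\le n^{10\theta}$ and $\varepsilon\le n^{-20\theta}\,\mathrm{plog}$, we get

$$\sum_b|b|\,o_b^q\le n^{-\theta}E_q(u)\le e^{-\beta\max\Phi}E_q(u).\tag{7}$$

In the dense case put $o_b:=0$. Here a box is a regular site, whose vertices form a clique. Jensen's inequality gives

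$$\frac1n\sum_{b\subseteq Q_x}\sum_{i\in b}|u_i-u_b|^q\lesssim e^{-\beta\Phi(x)}E_q(u).\tag{8}$$

*Along a tube.* Let $R$ be $Q_x$, or the union of $Q_x$ and a cube that shares a face with it. Let $T\subseteq R$ be a tube with end boxes $b,b'$. Consecutive sites $\sigma,\sigma'$ on a good crossing are joined by a complete bipartite graph with at least $ck^2$ edges. Since $n/k\asymp\varepsilon^{-d}$, their means satisfy

$$|u_\sigma-u_{\sigma'}|^q\lesssim e^{-\beta\Phi(x)}\varepsilon^{q-d}E_q(u;\sigma\cup\sigma').$$

Lemma C.2 provides at least $L^{d-1}/2$ disjoint crossings. Together they have at most $CL^{d-1}/\varepsilon$ steps. Sum the differences along each crossing, average over the crossings, and apply Hölder's inequality. This gives

$$|u_b-u_{b'}|^q\lesssim o_b^q+o_{b'}^q+e^{-\beta\Phi(x)}(L\varepsilon)^{1-d}E_q(u;T).\tag{9}$$

*Across a cube.* Choose two boxes of $R$ independently and uniformly. Join them by changing one coordinate at a time. Every corner of this route is a uniform box of $R$. Every leg lies in a uniformly distributed full row of $R$, and there are at least $c(L\varepsilon)^{1-d}$ disjoint rows in each direction. So (7) and (9) give

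$$\operatorname{avg}_{b,b'\subseteq R}|u_b-u_{b'}|^q\lesssim e^{-\beta\Phi(x)}E_q(u).\tag{10}$$

*Conclusion.* For (P), write $u_i-\bar u(x)=(u_i-u_b)+(u_b-\bar u(x))$. By Lemma C.5, the weights in (P) have sum $\lesssim|b|$ on each box. The second term is then controlled by (10) and Jensen's inequality. The first term is controlled by (7) in the sparse case. In the dense case each weight is $\lesssim1/n$, and (8) applies.

For (M), take a path from $x$ to $x'$ on which $\Phi\ge\varphi(m(x,x'))-\eta$. It yields a chain of at most $\ell^{-d}$ cubes from $Q_x$ to $Q_{x'}$ in which consecutive cubes share a face, and on which $\Phi\ge\varphi(m(x,x'))-O(\eta)$. Apply (10) to each consecutive pair and add up. □

Lemmas C.1, C.3, C.5 and C.6 prove Proposition B.1, and hence complete the proof of Theorem A.1.

**Remark 3.** The pure powers $f_i\propto d_i^{\,1+\beta}$ of Kurras et al. (2014) correspond to $\varphi=\log$. Near $0$ the proof needs only the inequality $\varphi(z)\le\varphi(y)+\Lambda|z-y|$ for $y$ near the range of $p$, and the lower bound $n^{-\theta}$ on edge weights in (7). The first holds by concavity. So Theorem A.1 also holds for pure powers, provided that $\beta\log k=o(\log n)$ in the sparse case. In the critical regime, $\psi(y)-\log y=\max_{w>0}\{\log w-yI_1(w)/t\}$ is decreasing in $y$. The noise floor is then set by the lowest density, whereas for the exponential bias it is set by the highest.

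### C.4. The quiet regime cannot be enlarged

*Proof of Theorem A.2.* Sufficiency is Theorem A.1(i) with $\nu=0$.

Otherwise there are a constant $C_0$ and a subsequence on which $k\le C_0\beta$ and $k\le C_0\log n$. Uniformly for $y$ in the range of $p$, the gain $\varphi(y+\zeta)-\varphi(y)$ is of order $\zeta$ as $\zeta\downarrow0$, while $I_y(y+\zeta)=O(\zeta^2)$. Fix $\zeta$ and then $\eta'$ small enough, and apply Lemma C.4 with $z=p(x)+\zeta$. This gives a constant $\nu_0>0$, independent of $\eta$, such that $\pi(Q_x)\gtrsim e^{\beta(\Phi(x)+\nu_0)}$ for all $x$.

Take $K+1$ bumps with disjoint supports in a ball on which $\Phi$ varies by at most $\eta$. By Lemma C.3, the corresponding vectors satisfy $E_2(\chi)\lesssim e^{-\beta\nu_0}\|\chi\|_2^2$. For small $\eta$, the min-max principle gives

$$\beta^{-1}\log(\varepsilon^2/\lambda_{K+1})\ge\nu_0/2$$

with probability tending to one along the subsequence. This contradicts convergence to $h_{K+1}=0$. □
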